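# AN INVERSE THEOREM FOR EXTENDED CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Conjugate direction methods for extended conic functions rest on the fact that the gradients of such a function span at most three dimensions on every straight line. This paper proves a converse, with any number $k$ in place of three. If the gradients of a $C^1$ function span at most $k$ dimensions on every line then, near each point of an open dense set, it is a function of at most $k$ polynomials of degree at most $k$, whatever the number of variables. Among coercive strictly pseudoconvex $C^1$ functions of $n\ge4$ variables, the case $k=3$ gives exactly the extended conic functions, on the whole space. In the same class, a sharp version for affine subspaces characterizes the functions of one quadratic and several linear functions.

## 1. INTRODUCTION

Let $F$ be a $C^1$ objective function on an open convex set $\Omega\subset R^n$, $n\ge2$, and let $g$ be its gradient. Call an affine subspace of dimension $j$ a $j$-plane and define

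$$h(j)=\max_A\ \dim \mathscr L\big(g(A\cap\Omega)\big),\tag{1.1}$$

where $A$ runs over the $j$-planes and $\mathscr L$ denotes the linear span. This number measures the supply of conjugate directions. A direction $w$ is *conjugate* to $A$ if $w^Tg=0$ on $A$, so that no move within $A$ spoils a perfect line search along $w$. Every $j$-plane has at least $n-h(j)$ independent conjugate directions, and some $j$-plane has no more.

We call $F$ an *extended conic function of order $r$* if

$$F(x)=\varphi\big(\tilde F(x),l_1(x),\dots,l_s(x)\big),\qquad s\le r,\tag{1.2}$$

where $\tilde F$ is quadratic with a positive definite Hessian matrix and the $l_\nu$ are linear with independent gradients $c_\nu$. The $s$-plane on which $\nabla\tilde F,c_1,\dots,c_s$ are dependent is called the axis. Off the axis, $\varphi$ inherits the smoothness of $F$ and

$$g=\sigma\nabla\tilde F+\tau_1c_1+\dots+\tau_sc_s.\tag{1.3}$$

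No further smoothness of $\varphi$ is required. By (1.3) and continuity, $h(j)\le j+r+1$.

The method of Hestenes and Stiefel [7] has been carried over to successively larger classes of this kind. The order $r=0$ was treated by Spedicato [13], Shirey [12] and others. Conic functions, which have order one, were used by Bjørstad and Nocedal [2], Davidon [4] and Lukšan [10]. In [9], Lukšan obtained finite termination for $r=1$ with an unknown twice continuously differentiable $\varphi$ satisfying $\sigma>0$. His algorithms recover the hidden data from triples of gradients at collinear points, which is possible because $h(1)\le3$. In the opposite direction, [9] takes the success of this procedure only as evidence for the model. This leaves the question of which other functions have conjugate directions in such supply.

Related questions have been studied in geometry. The theorem of Möbius and von Staudt describes the continuous mappings that take lines to lines. Timorin [14], and Petrushchenko and Timorin [11], classified the sufficiently smooth mappings of a planar domain into projective 3-space that take lines to plane curves. Gao and Ng [5] bounded the spans of holomorphic mappings on hyperplanes. These works do not describe the functions with bounded $h(1)$, and apart from the classical theorem they assume more than continuity of the mapping.

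This paper gives two answers, both for $C^1$ functions.

- If $h(1)\le k$ then, locally on an open dense set, $F=\varphi(p_1,\dots,p_s)$ with $s\le k$ and polynomials $p_i$ of degree at most $i$. Such a function in turn has $h(1)\le k(k+1)/2$ where the representation holds. No bound depends on $n$.
- Let $F$ be coercive and strictly pseudoconvex on $R^n$, and let $j\ge1$, $r\le j$ and $n\ge j+r+2$. Then $h(j)\le j+r+1$ if and only if (1.2) holds on all of $R^n$. Thus, for $n\ge2j+2$, every such function that is not extended conic of order $j$ has $h(j)\ge2j+2$, twice the value for a quadratic function.

Section 2 shows that, locally on an open dense set, the linear relations which a continuous mapping satisfies on typical lines all come from polynomial relations. Section 3 derives the first answer and Section 4 the second. Section 5 contains a test for the model, a consequence for line searches, and an extension of Timorin's theorem to continuous mappings.

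## 2. SOME PROPERTIES OF CONTINUOUS MAPPINGS

In this section $g:D\to R^N$ is any continuous mapping on an open ball $D\subset R^n$. We write $U(A)=\mathscr L(g(A\cap D))$. Since $\dim U$ is lower semicontinuous, every nonempty open set of planes has a nonempty open subset on which $\dim U$ is constant, and $U$ is continuous there.

The mapping $g$ may be nowhere differentiable, but the next lemma encloses it in a smooth field of subspaces. Gaining regularity by integration is a standard idea for functional equations (see [8]). The estimate (2.2) is the averaging lemma of [6] in its simplest form.

**Lemma 2.1.** Write $x=(t,y)\in R\times R^{n-1}$ and identify the line $\{(t,a+tb)\}$ with the pair $(a,b)$. Let $\mathcal A$ be an open set of such lines on which $\dim U$ is constant. For $x\in D$ put

$$V(x)=\sum_{L\in\mathcal A,\ L\ni x}U(L)^\perp,\qquad S(x)=V(x)^\perp .$$

Then

$$g(x)\in S(x)\subset U(L)\quad\text{whenever } x\in L\in\mathcal A,\tag{2.1}$$

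and $S$ is of class $C^\infty$ on an open dense subset of $D$.

**Proof.** Relation (2.1) is immediate. The rest has three parts.

(a) The function $\dim V$ is lower semicontinuous, because a line of $\mathcal A$ can be translated to pass through a nearby point. Hence the set $X$ on which $\dim V$ is locally constant is open and dense. Let $\mathcal A'$ be the open set of those $L\in\mathcal A$ for which $g(L\cap X)$ spans $U(L)$.

For every $x\in D$, the lines of $\mathcal A'$ through $x$ are dense among the lines of $\mathcal A$ through $x$. Indeed, let $U(L)$ have the basis $g(x+s_\nu(1,b))$, where we may take all $s_\nu\ne0$. Each mapping $(b,s_1,s_2,\dots)\mapsto x+s_\nu(1,b)$ is open there. So an arbitrarily small change of $b$ and the $s_\nu$ brings all these points into $X$.

(b) Let $\|\cdot\|_\kappa$ be the norm of the Sobolev space $H^\kappa(R^{n-1})$. We say that a continuous function $f$ on an open set of points has *order* $\kappa$ if $\int\|(\chi f)(t,\cdot)\|_\kappa^2\,dt<\infty$ for all smooth $\chi$ with compact support in that set. For a function of lines we use $\int\|(\chi f)(\cdot,b)\|_\kappa^2\,db$ instead. This is a local property, and every continuous function has order $0$.

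For $\kappa>0$ and smooth $\Phi$ with $\Phi(0)=0$ one has

$$\|uv\|_\kappa\le C\big(\|u\|_\infty\|v\|_\kappa+\|v\|_\infty\|u\|_\kappa\big),\qquad\|\Phi(u)\|_\kappa\le C'\|u\|_\kappa,$$

where $C'$ depends on $u$ only through a bound for the supremum norm $\|u\|_\infty$ (see [1, Section 2.8]). Hence the order is preserved by products and by reciprocals of positive functions. In particular, if a matrix $Z$ with independent columns has order $\kappa$, so has the projector $Z(Z^TZ)^{-1}Z^T$.

For continuous functions with compact support define

$$Tf(a,b)=\int f(t,a+tb)\,dt,\qquad T^*q(t,y)=\int q(y-tb,b)\,db .$$

Both operators raise the order by $1/2$. To see this, take Fourier transforms in $y$ and $a$. Then $T$ acts at the frequency $\xi$ as

$$T_\xi u(b)=\int e^{it\,b^T\xi}u(t)\,dt,$$

and $T^*$ acts as the adjoint of $T_\xi$. Integrating first in the direction of $\xi$ and using Plancherel's formula, we get $\int_{|b|\le\beta}|T_\xi u|^2db\le C_\beta|\xi|^{-1}\int|u|^2dt$. For $|\xi|\le1$ we use the Schwarz inequality instead. Thus, for every $\beta$,

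$$\big\|T_\xi:L^2(|t|\le\beta)\to L^2(|b|\le\beta)\big\|\le C'_\beta(1+|\xi|)^{-1/2}.\tag{2.2}$$

The adjoint has the same norm, which proves the assertion.

(c) Let $\Pi_U$ and $\Pi_S$ be the orthogonal projectors onto $U$ and $S$. Suppose that $\Pi_U$ has order $\kappa$ on $\mathcal A'$, as it does for $\kappa=0$.

Let $x_0\in X$. By (a), $V(x_0)$ has a basis of vectors $w_\mu\in U(L_\mu)^\perp$ with $x_0\in L_\mu\in\mathcal A'$. Put

$$q_\mu=\chi_\mu\,(I-\Pi_U)\,w_\mu,$$

where $\chi_\mu\ge0$ is smooth, has a small support in $\mathcal A'$ around $L_\mu$, and satisfies $T^*\chi_\mu(x_0)=1$. Then $T^*q_\mu(x)\in V(x)$, since the integral is taken over lines through $x$. Moreover, $T^*q_\mu(x_0)$ is close to $w_\mu$. So the $T^*q_\mu$ form a basis of $V$ near $x_0$, and $\Pi_S$ has order $\kappa+1/2$ on $X$.

Now let $L_0\in\mathcal A'$, and let $g(x_\nu)$, $x_\nu\in L_0\cap X$, be a basis of $U(L_0)$. Put

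$$f_\nu(x)=\chi_\nu(x)\,\Pi_S(x)\,g(x_\nu),$$

where $\chi_\nu\ge0$ is smooth, has a small support in $X$ around $x_\nu$, and satisfies $T\chi_\nu(L_0)=1$. By (2.1), $Tf_\nu(L)\in U(L)$ for $L\in\mathcal A$, and these vectors form a basis of $U$ near $L_0$. So $\Pi_U$ has order $\kappa+1$ on $\mathcal A'$.

By induction, the $q_\mu$ have every order. The Sobolev inequality gives $\int\sup_a|\partial_a^\alpha q_\mu(a,b)|\,db<\infty$ for all $\alpha$. Differentiation of $T^*q_\mu$ with respect to $(t,y)$ involves only these derivatives. Hence the $T^*q_\mu$ are of class $C^\infty$, and so are $V$ and $S$ on $X$. □

For smooth mappings, the span on a line can be read from the derivatives at one point. This device is also used in [14].

**Lemma 2.2.** Let $f_1,\dots,f_\rho$ be $C^\infty$ mappings into $R^N$ and let

$$O_d(x,v)=\mathscr L\big(\partial_v^e f_\nu(x):\ 0\le e\le d,\ 1\le\nu\le\rho\big).$$

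Every nonempty open set of pairs $(x,v)$ has a nonempty open subset $\mathcal O$ with the following property for some $d$ and $\varepsilon>0$. On $\mathcal O$ the spaces $O_0,\dots,O_d$ have constant, strictly increasing dimensions, and $f_\nu(x+tv)\in O_d(x,v)$ for $|t|<\varepsilon$.

**Proof.** Pass to an open subset on which $O_0,\dots,O_{N+1}$ have constant dimensions, and take the least $d$ with $O_d=O_{d+1}$. The space $O_d(x+tv,v)$ contains the $t$-derivatives of its generators. So it does not depend on $t$ as long as $(x+tv,v)$ stays in this subset. A further shrinking gives a common $\varepsilon$. □

The word *generic* will always mean outside a proper algebraic subset. A *rational field* $E$ of rank $\rho$ is a $\rho$-dimensional subspace of $R(x)^N$, where $R(x)$ is the field of rational functions on $R^n$. We fix a polynomial basis $e_1,\dots,e_\rho$ of $E$ and put

$$E(x)=\mathscr L(e_1(x),\dots,e_\rho(x)),\qquad E[A]=\sum_{x\in A}E(x),\qquad h_E(i)=\max_{\dim A=i}\dim E[A].$$

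For generic $x$ and $A$ these spaces do not depend on the basis, and the maximum is attained. Any nonempty relatively open part of $A$ suffices to span $E[A]$.

For an open set $D'\subset D$, let $\mathcal R(D')$ consist of the polynomial mappings $\xi$ with $\xi^Tg=0$ on $D'$. The orthogonal complement of $\mathcal R(D')$ in $R(x)^N$ is the *hull* of $g$ on $D'$. It is the smallest rational field $E$ such that $g(x)\in E(x)$ for generic $x\in D'$. The hull can only decrease when $D'$ decreases. We call a ball *stable* if all its nonempty open subsets have the same hull. Every nonempty open set contains a stable ball, namely any ball in it whose hull has the least rank.

**Theorem 2.1.** Let $D$ be a stable ball with the hull $E$, and let $1\le i<n$. Then $U(A)=E[A]$ for an open dense set of the $i$-planes that meet $D$.

**Proof.** For generic $A$ we have $U(A)\subset E[A]$ and $\dim E[A]=h_E(i)$, so equality is an open condition among generic planes. Suppose that it fails on a nonempty open set $\mathcal A$ of generic planes meeting $D$. We may assume that $\dim U$ is constant on $\mathcal A$.

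Let $i=1$. After a change of coordinates and a shrinking of $\mathcal A$, Lemma 2.1 applies. Take a small ball, met by a line of $\mathcal A$, on which $S$ has a smooth basis. Apply Lemma 2.2 to this basis and to the pairs $(x,v)$ whose line $L$ belongs to $\mathcal A$. By (2.1),

$$g(x+tv)\in O_d(x,v)\subset U(L)\qquad\text{for }(x,v)\in\mathcal O,\ |t|<\varepsilon .$$

Fix $(x,v_0)\in\mathcal O$, with the line $L_0$. The generators of $O_d(x,y-x)$ are homogeneous polynomials in $y-x$, so they span a rational field $E'$ in the variable $y$. On the open set

$$\{x+tv:\ (x,v)\in\mathcal O,\ 0<t<\varepsilon\}$$

their span has constant dimension and contains $g(y)$. Stability gives $E\subset E'$, hence $E(y)\subset O_d(x,y-x)$ on this set. Taking $y=x+tv_0$, we obtain $E[L_0]\subset U(L_0)$, a contradiction.

Let $i>1$. Choose $A_0\in\mathcal A$, a point $x_0\in A_0\cap D$ with $e_\nu(x_0)\notin U(A_0)$ for some $\nu$, and a line $L_0\subset A_0$ through $x_0$. By the case $i=1$ there are lines $L\to L_0$ with $U(L)=E[L]$. Choose points $x\in L$ and planes $A\supset L$ with $x\to x_0$ and $A\to A_0$. Then $e_\nu(x)\in U(L)\subset U(A)$, which contradicts the continuity of $U$ on $\mathcal A$. □

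## 3. GENERAL OBJECTIVE FUNCTIONS

From now on $g=\nabla F$. If smooth vector fields $\xi$ and $\eta$ annihilate the $C^1$ function $F$, then

$$[\xi,\eta]F=\xi(\eta F)-\eta(\xi F)=0\tag{3.1}$$

in the sense of distributions. The left side is continuous, so this also holds pointwise.

**Theorem 3.1.** Let $F\in C^1(\Omega)$ and $h(1)\le k$. Then every point of an open dense subset of $\Omega$ has a neighbourhood on which

$$F=\varphi(p_1,\dots,p_s),\qquad s\le k,\quad\deg p_i\le i,\tag{3.2}$$

where the $p_i$ are polynomials and $\varphi$ is of class $C^1$. If $F$ is real analytic, the same polynomials serve near every generic point of $\Omega$.

**Proof.** Let $D\subset\Omega$ be a stable ball with the hull $E$. If $E=0$ then $F$ is constant on $D$ and we take $s=0$. Otherwise $1\le h_E(1)\le k$ by Theorem 2.1.

By (3.1), $\mathcal R(D)$ is closed under brackets. The Frobenius theorem therefore gives smooth functions $\psi_1,\dots,\psi_\rho$ on a smaller ball whose gradients form a basis of $E(x)$ there. Apply Lemma 2.2 to these gradients and fix $(x,v_0)\in\mathcal O$ with $v_0\ne0$. The space $O_d(x,v_0)$ lies in $E[L]$ for the corresponding line $L$, so its dimension $s$ is at most $k$.

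The vector $\partial_v^e\nabla\psi_\nu(x)$ is the gradient, with respect to $v$, of

$$\psi_{\nu e}(v)=\frac1{e+1}\,\partial_v^{e+1}\psi_\nu(x),$$

which is a homogeneous polynomial of degree $e+1$. Select a basis of $O_d(x,v_0)$ from these vectors in the order of increasing $e$. Since $0\ne O_0\subsetneq\dots\subsetneq O_d$, the $i$-th selected vector has $e+1\le i$. Let $p_i(y)=\psi_{\nu e}(y-x)$ be the corresponding polynomial.

For $v$ near $v_0$ and small $t>0$, the vectors $\nabla p_i(x+tv)$ form a basis of $O_d(x,v)$, which contains $E(x+tv)$. These points fill an open set. So $E$ is contained in the rational field spanned by the $\nabla p_i$, and

$$g\wedge\nabla p_1\wedge\dots\wedge\nabla p_s=0\quad\text{on }D.\tag{3.3}$$

Near a generic point of $D$ the $p_i$ are part of a coordinate system, and (3.3) says that $F$ does not depend on the other coordinates. This proves (3.2), because the union of the stable balls is dense. If $F$ is analytic, (3.3) extends to $\Omega$. □

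Conversely, $\nabla p_i$ spans at most $i$ dimensions on a line. So a function (3.2) has $h(1)\le k(k+1)/2$. We do not claim that the total degree in (3.2) is the least possible. However, neither the number of polynomials nor their largest degree can be reduced.

**Example.** The function $e^{x_1}+\dots+e^{x_k}$ has $h(1)=k$. Its gradient has a hull of rank $k$ on every ball, so $k$ polynomials are needed.

The function $x_1^k+\dots+x_n^k$, $k\ge2$, has $h(1)\le k$. For large $n$ its gradient spans $\binom{j+k-1}{j}$ dimensions on any open part of a generic $j$-plane, since the $(k-1)$-th powers of affine functions span all polynomials of degree less than $k$. A function of $k$ polynomials of degree less than $k$ has $h(j)\le k\binom{j+k-2}{j}$, which is smaller when $j>(k-1)^2$.

## 4. CHARACTERIZATION OF EXTENDED CONIC FUNCTIONS

We call $F\in C^1(R^n)$ *admissible* if it is coercive and strictly pseudoconvex. This means that $F(x)\to\infty$ as $\|x\|\to\infty$ and

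$$g(x)^T(z-x)<0\quad\text{whenever } z\ne x\text{ and }F(z)\le F(x).\tag{4.1}$$

Every strictly convex $C^1$ function with a minimizer is admissible. So is the restriction of an admissible function to any plane. We shall use two consequences of the definition.

**(A)** On every nonempty open set, the values of $g$ span $R^n$. Otherwise $F$ would be constant on a segment, contrary to (4.1).

**(B)** The minimizer is the only critical point, and $g$ takes every direction in each of its neighbourhoods. The first statement follows from (4.1). To obtain the direction $w$, maximize $w^Tx$ on a small sublevel set.

We need four lemmas. The first uses singular points of plane curves, as is done for cubic mappings of the plane in [11].

**Lemma 4.1.** Let $\omega:R^n\to R^N$ be a polynomial mapping of degree $d$ whose components have no common factor.

(a) If the values of $\omega$ span at most two dimensions on every line and at least three on $R^n$, then $d=1$.

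(b) Let $N=n\ge4$ and $d\ge3$. Suppose that the values of $\omega$ span at most three dimensions on every line, and that their directions are dense in the real projective space. Then there is $c\ne0$ such that $c\in\mathscr L(\omega(L))$ for generic lines $L$.

**Proof.** The bounds on lines are polynomial identities, so they hold over the complex numbers. After homogenization, $\omega$ defines a morphism $\Phi:Z\to\mathbb P^{N-1}$, where the complement of $Z$ in the complex space $\mathbb P^n$ has codimension at least two. A generic line lies in $Z$, and $\Phi$ has degree $d$ on it. The lines form a variety of dimension $2n-2$.

Let $Y$ be the closure of $\Phi(Z)$ and let

$$\Gamma=\{(x,y)\in Z\times Z:\ x\ne y,\ \Phi(x)=\Phi(y)\}.$$

For an irreducible component $\Gamma_0$ of $\Gamma$, let $X_1,X_2\subset Z$ be the closures of its projections. Their images have a common closure $Y_0$. Comparing the generic fibres over $Y_0$, we get

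$$\dim\Gamma_0\le\dim X_1+\dim X_2-\dim Y_0 .\tag{4.2}$$

If $X_1=Z$ or $X_2=Z$, then $Y_0=Y$.

(a) Let $d\ge2$. A generic line is mapped $d$-to-one onto a line, so some component has $\dim\Gamma_0\ge2n-1$. By (4.2), one of $X_1,X_2$ is $Z$ and $\dim Y\le1$. Then $Y$ is a line, contrary to the assumption.

(b) Here $\dim Y\ge3$. A smooth plane curve of degree at least three is not rational, so $\Phi$ does not embed a generic line. We show that $\Phi$ is constant on some hypersurface.

If $\Phi$ is not injective on a generic line, then some component has $\dim\Gamma_0\ge2n-2$. By (4.2), neither $X_1$ nor $X_2$ is $Z$. Hence $X_1$ is a hypersurface and $Y_0$ is a point.

Otherwise, consider the pairs $(x,L)$ such that $x\in L$ and $d\Phi(x)$ annihilates the direction of $L$. They have a component of dimension at least $2n-2$. Let $X_1$ be the closure of its projection to $Z$. If $X_1=Z$, the component has dimension at most $n+(n-\dim Y-1)<2n-2$. So $X_1$ is a hypersurface and $d\Phi=0$ at its generic points. Again $\Phi$ is constant on $X_1$.

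A generic line meets $X_1$. So a vector representing the point $\Phi(X_1)$ lies in the complex span of $\omega(L)$. For real $L$ this span contains the real and imaginary parts of the vector, and one of them is nonzero. □

The descent in the next proof follows the argument of Chow [3] for mappings that preserve adjacency of subspaces.

**Lemma 4.2.** Let $E$ be a rational field whose values span $R^N$. Then $h_E(i+1)>h_E(i)$ whenever $h_E(i)<N$. If

$$h_E(i+1)=h_E(i)+1<N$$

for some $i\ge0$, there are a subspace $C$ of dimension $h_E(i)-i-1$ and an affine mapping $\gamma:R^n\to C^\perp$, whose values span $C^\perp$, such that $E(x)\subset C+R\gamma(x)$ for generic $x$.

**Proof.** For the first statement, take an $i$-plane $A$ with the largest $\dim E[A]$ and adjoin a point $x$ with $E(x)\not\subset E[A]$.

Put $m=h_E(i)$. For $d=i+1,i,\dots,-1$ we construct subspaces $V_d(B)$ of dimension $m-i+d$, depending rationally on the $d$-plane $B$. They will satisfy $E[B]\subset V_d(B)$ for generic $B$ and, for $d\le i$, $V_d(B)\subset V_{d+1}(A)$ for generic pairs $B\subset A$. The only $(-1)$-plane is the empty set. For $d=i$ and $d=i+1$ take $V_d(B)=E[B]$.

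Suppose that $V_d$ and $V_{d+1}$ are known, $0\le d\le i$, and let $\Delta$ be a generic $(d-1)$-plane. The spaces $V_d(B)$ with $B\supset\Delta$ together span $R^N$, because they contain the generic values of $E$. Two generic $d$-planes through $\Delta$ lie in a common $(d+1)$-plane. Their spaces $V'$ and $V''$ are therefore distinct and span $m-i+d+1<N$ dimensions. A third generic one is not contained in $V'+V''$, and it meets each of $V'$ and $V''$ in a hyperplane. These hyperplanes must coincide, so it contains $V'\cap V''$. Thus $V_{d-1}(\Delta)=V'\cap V''$ is independent of the generic choice and has the required properties.

Let $C=V_{-1}$. Then $V_0(x)=C+R\gamma(x)$, where $\gamma$ is a polynomial mapping into $C^\perp$ without a common factor. Its values span $C^\perp$, which has dimension $N-m+i+1\ge3$. The existence of $V_1$ shows that they span at most two dimensions on every line. By Lemma 4.1(a), $\gamma$ is affine. □

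The third lemma recovers the quadratic function from $\gamma$.

**Lemma 4.3.** Let $F$ be admissible, let $C$ be a subspace with $\dim C^\perp\ge3$, and let $P$ be the orthogonal projector onto $C^\perp$. Let $\gamma:R^n\to C^\perp$ be affine and not identically zero, and let

$$Pg\wedge\gamma=0\quad\text{on }R^n.\tag{4.3}$$

Then $F$ has the form (1.2) with $s=\dim C$, and $\sigma>0$ off the axis.

**Proof.** Write $x=(u,z)\in C^\perp\times C$. On each slice $z=\text{const}$, the mapping $\gamma$ vanishes at the minimizer $u_0(z)$ of $F$. Otherwise (4.3) would contradict (B) for the slice. Hence $\gamma=M(u-u_0(z))$ with a constant matrix $M\ne0$.

By (4.3) and continuity, $Pg$ lies in the range of $M$. So $M$ is regular by (B), and $u_0(z)$ is affine in $z$. For $u\ne u_0$ we have $Pg=\sigma M(u-u_0)$, and $(u-u_0)^TPg>0$ by (4.1). Thus $v^TMv\ne0$ for $v\ne0$. Changing the sign of $\gamma$ if necessary, we get $v^TMv>0$ and $\sigma>0$.

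On a fixed slice let $\alpha=\sum\gamma_a\,du_a$. The fields $\gamma_a\partial_b-\gamma_b\partial_a$ annihilate $F$ and span $\ker\alpha$ for $u\ne u_0$. By (3.1) their brackets also lie in $\ker\alpha$, so $\alpha\wedge d\alpha=0$. The form $d\alpha$ is constant, $\alpha$ takes every value, and the dimension is at least three. Hence $d\alpha=0$, that is, $M$ is symmetric.

Put

$$\tilde F=\tfrac12(u-u_0(z))^TM(u-u_0(z))+\tfrac12\|z\|^2 .$$

Its Hessian matrix is positive definite. In each slice its level sets are connected, and $F$ is constant on them by (4.3). So $F=\varphi(\tilde F,z)$. □

The last lemma is needed because the gradients that attain $h(i)$ may come from distant parts of the space, with different hulls.

**Lemma 4.4.** Let $F$ be admissible and $0\le i<n$. There are finitely many stable balls $D_\nu$, all met by some $i$-plane, such that the sum $E$ of their hulls has the following properties.

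(a) The values of $E$ span $R^n$, and $h_E(i)\ge h(i)$.

(b) If $\max(i,1)\le i'<n$, then $E[A]\subset\mathscr L(g(A))$ for an open dense set of the $i'$-planes that meet all the balls. In particular, $h_E(i')\le h(i')$.

**Proof.** Let $m=h(i)$. Consider the tuples $(B,x_1,\dots,x_m)$, where $B$ is an $i$-plane, $x_\nu\in B$, and the $g(x_\nu)$ are independent. They form a nonempty open set, and each projection to $x_\nu$ is open. So we can choose every $x_\nu$ in a stable ball $D_\nu$. After a further small change the $x_\nu$ are generic, and then $g(x_\nu)\in E[B]$. Together with (A), this proves (a). Part (b) follows by applying Theorem 2.1 to each ball. □

**Theorem 4.1.** Let $F$ be admissible, and let $j\ge1$, $0\le r\le j$ and $n\ge j+r+2$. Then $h(j)\le j+r+1$ if and only if $F$ is an extended conic function of order $r$ on $R^n$. In that case the representation can be chosen with $\sigma>0$ off the axis.

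In particular, for $n\ge4$, an admissible function has the form $\varphi(\tilde F,l)$ if and only if its gradients at any four collinear points are linearly dependent.

**Proof.** The bound follows from (1.2) by (1.3). For the converse, it suffices to establish the assumptions of Lemma 4.3 with $\dim C\le r$.

By (A), $h$ increases strictly as long as it is less than $n$. So the integers $h(i)-i-1$, $0\le i\le j$, are nondecreasing, start at $0$, and are at most $r\le j$. Either two consecutive ones are equal, or they are $0,1,\dots,j$. In the latter case $h(1)=3$, $r\ge1$ and $n\ge4$.

*Case 1: $h(i+1)=h(i)+1$ for some $i<j$.* Take $E$ from Lemma 4.4. Then

$$h(i)\le h_E(i)<h_E(i+1)\le h(i+1)<n .$$

So Lemma 4.2 applies. It gives $C$ and $\gamma$ with $\dim C=h(i)-i-1\le r$ and $\dim C^\perp\ge i+3$. By Lemma 4.4(b) and equality of dimensions,

$$\mathscr L(g(A))=E[A]\subset C+\mathscr L(\gamma(A))$$

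for a dense set of the $(i+1)$-planes that meet all the balls.

Let $z_0,\dots,z_i$ span an $i$-plane that meets all the balls, and let $y\in R^n$ be arbitrary. Applying the last inclusion to the plane through these points and using continuity, we get

$$Pg(y)\wedge\gamma(y)\wedge\gamma(z_0)\wedge\dots\wedge\gamma(z_i)=0 .\tag{4.4}$$

The left side is a polynomial in $z_0,\dots,z_i$ that vanishes on an open set, so it vanishes identically. The values of $\gamma$ span at least $i+3$ dimensions. Hence (4.3) holds.

*Case 2: $h(1)=3$ and $n\ge4$.* Take $E$ from Lemma 4.4 with $i=1$. Then $h_E(1)=3$, and $\mathscr L(g(L))=E[L]$ on a nonempty open set of lines. By the first part of Lemma 4.2, $E$ has rank at most two, as does any larger field with $h_E(1)=3$.

We first show that a field $E$ of rank one can be enlarged to rank two without changing $E[L]$ for generic $L$. Let $E$ be spanned by a polynomial mapping $\omega$ without a common factor. Then $E$ is the hull on $D_1$. If some stable ball $D'$ has a different hull $E'$, we apply Theorem 2.1 to the lines that meet both $D_1$ and $D'$. This gives $h_{E+E'}(1)\le3$, so $E+E'$ is the required field.

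Otherwise $g\wedge\omega=0$ on all stable balls, hence on $R^n$. Since $h_E(1)=3$, the degree of $\omega$ is at least two. Suppose that it is two, and let $\omega=\omega_0+\omega_1+\omega_2$ be the decomposition into homogeneous parts. The zeros of $\omega$ and $g$ form an algebraic set of codimension at least two, whose complement is connected. So we may assume that $g$ is a positive multiple of $\omega$ on this complement. By (4.1) and coercivity, for fixed $z$, $v\ne0$ and all large $|t|$,

$$0\ge\omega(tv)^T(z-tv)=-t^3\,v^T\omega_2(v)+t^2\big(z^T\omega_2(v)-v^T\omega_1(v)\big)+O(|t|).$$

Both signs of $t$ are allowed, so $v^T\omega_2(v)=0$. Then $z^T\omega_2(v)\le v^T\omega_1(v)$ for all $z$, which forces $\omega_2=0$. Hence the degree is at least three. By (B) the directions of $\omega$ are dense, so Lemma 4.1(b) gives a constant vector that can be adjoined to $E$.

We may thus assume that $E$ has rank two. Lemma 4.2 with $i=0$ gives $C=Rc$ and an affine $\gamma$ whose values span $n-1\ge3$ dimensions. On a nonempty open set $\mathcal A$ of lines,

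$$\mathscr L(g(L))=Rc+\mathscr L(\gamma(L)),\qquad\dim\mathscr L(\gamma(L))=2 .\tag{4.5}$$

Any two points $y,z$ of a line satisfying (4.5) obey

$$Pg(y)\wedge\gamma(y)\wedge\gamma(z)=0 .\tag{4.6}$$

If $y$ lies on a line of $\mathcal A$, then (4.6) holds for an open set of $z$, so $Pg(y)\wedge\gamma(y)=0$. It remains to extend this to all $y$.

The union of the lines of $\mathcal A$ is open. Choose a convex open subset $J$ of it that contains a segment on which $g$ spans three dimensions. On $J$ we have $\gamma\ne0$ by (4.5). Then $Pg\ne0$ on $J$, by (B) applied to the hyperplanes orthogonal to $c$. So on $J$

$$g=\sigma(\gamma+\theta c),\qquad\sigma\ne0,$$

with a continuous function $\theta$. If $\dim\mathscr L(\gamma(L))=2$, then $g$ spans three dimensions on $L\cap J$ exactly when $\theta$ is not affine there. In that event $L$ satisfies (4.5), because $h(1)=3$. By the choice of $J$, $\theta$ is not affine on $J$. So the set $K$ of points of $J$ near which $\theta$ is not affine is nonempty.

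We claim that (4.6) holds for all $z\in K$ and $y\in R^n$. We may assume that $\gamma(y)\wedge\gamma(z)\ne0$. Suppose that $\theta$ were affine on $L\cap J$ for all $L$ close to the line through $y$ and $z$. Then $\partial_v^2\theta=0$ near $z$, in the sense of distributions, for an open set of $v$. All second derivatives of $\theta$ would vanish near $z$, contrary to $z\in K$. Hence this line is a limit of lines satisfying (4.5), and the claim follows.

Suppose finally that $Pg\wedge\gamma\ne0$ on a nonempty open set. For each $y$ in it, $\gamma(K)$ lies in the two-dimensional space $\mathscr L(Pg(y),\gamma(y))$. These spaces are not all equal, since the vectors $\gamma(y)$ span at least three dimensions. So $\gamma(K)$ lies in a subspace $\Lambda$ with $\dim\Lambda\le1$. Then $\gamma^{-1}(\Lambda)$ is a plane of codimension at least two that contains $K$. Its complement in $J$ is connected and dense, and $\theta$ is locally affine there. Hence $\theta$ is affine on $J$, a contradiction. This proves (4.3). □

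The restriction on $n$ is necessary, since the bound on $h(j)$ is vacuous for $n\le j+r+1$. The restriction $r\le j$ is also sharp.

**Example.** Let $n\ge2j+4$ and $F(x)=\|x\|^4+x^TGx$, where $G$ is positive definite with distinct eigenvalues. Then $F$ is admissible and $g(x)\in\mathscr L(x,Gx)$, so $h(j)\le2j+2$.

Suppose that $F$ is extended conic of order $j+1$. Its level sets in some linear subspace of dimension $n-j-1$ are then homothetic about the origin. Both terms of $F$ are therefore constant on each of them, so $x^T(G-\lambda I)x=0$ on this subspace for some $\lambda$. But a quadratic form of rank at least $n-1$ cannot vanish on a subspace of dimension $n-j-1>(n+1)/2$.

## 5. SOME CONSEQUENCES

For analytic functions, the hypothesis $h(1)\le k$ can be checked on a single line.

**Algorithm 5.1.**

*Step 1:* Draw $x,v\in R^n$ and $\alpha_0,\dots,\alpha_k\in R$ from a distribution with a joint density.

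*Step 2:* Compute the gradients $g(x+\alpha_iv)$, $0\le i\le k$.

*Step 3:* Accept if they are linearly dependent, and reject otherwise.

**Comments.**

1) Let $F$ be real analytic on $R^n$. If $h(1)\le k$, the algorithm always accepts. If $h(1)>k$, the Gram determinant of the gradients is a nonzero analytic function of the drawn data, so the algorithm rejects with probability one. Thus, except on an event of probability zero, acceptance certifies the representation (3.2).

2) If $F$ is also admissible and $n\ge4$, then four gradients decide with probability one whether $F=\varphi(\tilde F,l)$ on all of $R^n$.

3) Exact arithmetic is assumed. We prove nothing about nearly dependent gradients.

Line searches based on quadratic, cubic or conic interpolation fit a model with few parameters. Our results limit the functions on which any such formula can be exact.

**Corollary 5.1.** Let $F\in C^1(R^n)$ and let $t_1,\dots,t_m$ be distinct nodes, $m\ge2$. Suppose that for a dense set of pairs $(x,v)$ and for every $t$ there is a differentiable function $I$ such that

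$$F(x'+tv')=I\big(F(x'+t_1v'),\dots,F(x'+t_mv')\big)$$

for all $(x',v')$ near $(x,v)$. Then Theorem 3.1 applies with $k=m-1$. If $m=4$, $n\ge4$ and $F$ is admissible, then $F=\varphi(\tilde F,l)$.

**Proof.** Put $x'=x-t_mw$ and $v'=v+w$, and differentiate at $w=0$. This gives

$$(t-t_m)\,g(x+tv)=\sum_{i<m}(t_i-t_m)\,\partial_iI\;g(x+t_iv).$$

So the gradients span at most $m-1$ dimensions on a dense set of lines, and by continuity on all lines. □

Finally, Section 2 removes the smoothness assumption from Timorin's theorem [14], and hence from the main theorem of [11] over the real numbers.

**Corollary 5.2.** Let $\Phi$ be a continuous mapping of a planar domain into the real projective 3-space that takes every segment into a plane. Then every nonempty open subset of the domain contains a disc on which one of the following holds: $\Phi$ is rational; the image of $\Phi$ lies in a plane; or the planes containing the images of segments can all be chosen through one point.

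**Proof.** Lift $\Phi$ locally to a continuous mapping $g$ into $R^4\setminus\{0\}$, and take a stable disc with the hull $E$. Theorem 2.1 gives $h_E(1)\le3$. If $E$ has rank one, then $\Phi$ is rational. If the values of $E$ do not span $R^4$, the image lies in a plane. Otherwise $E$ has rank two, and Lemma 4.2 gives a vector $c\ne0$ that lies in $E(x)$ for generic $x$. Then $c$ and the values of $g$ span at most three dimensions on generic lines, and by continuity on all lines. □
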